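# Minimax Relative Efficiency of Inverse Variance Weighting in Staggered Difference-in-Differences with Time-Varying Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under period-by-period conditional parallel trends, the augmented inverse variance weighting (AIVW) estimator of Deng and Kang (2026) ignores serial correlation and is generally inefficient. We ask how much of this loss any estimator can be guaranteed to recover. The analyst is given the joint law of group and covariates in each period, the error variances, an error correlation matrix common to all units, and the conditional means to nearly root-$n$ accuracy. An estimator is judged by the worst-case ratio of its scaled mean squared error to the semiparametric efficiency bound, over all designs satisfying positivity.

For the overall and dynamic effects with $T+1$ periods, when outcome changes have correlation $\rho$ at lag one and none at longer lags, the asymptotic minimax ratio is exactly $1/\{1-4\rho^2\cos^2(\pi/(T+1))\}$, and AIVW attains it. For errors that are independent and identically distributed in levels, this ratio grows like $T^2/\pi^2$, whereas no loss is necessary with time-invariant covariates. For the same effects, AIVW is within a factor 1.14 of minimax whenever outcome changes are nonpositively correlated. The obstacle is the unknown dependence of the covariates across periods.

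## 1 Introduction

Difference-in-differences (DiD) with staggered adoption estimates average treatment effects on the treated (ATT) by comparing each adoption group with groups that are still untreated (Callaway and Sant'Anna, 2021). Many comparisons are usually valid, and the best combination depends on the serial correlation of the errors. Imputation is best under spherical errors (Borusyak et al., 2024), and stepwise comparison is best under random-walk errors (Harmon, 2023). With baseline covariates, Chen et al. (2025) obtain the efficiency bound and an estimator that attains it.

Deng and Kang (2026) let the conditioning covariates change from period to period. Unlike in history-conditional models (Dukes et al., 2026), the conditioning sets need not be nested. Their AIVW estimator chooses its weights one period at a time. They prove its efficiency in special cases and observe that it can lose precision when errors are independent in levels. This leaves open how large the loss can be, and whether another estimator can be guaranteed to avoid it.

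A similar tension arises in marginal regression with time-varying covariates. Weighting across periods can cause bias there (Pepe and Anderson, 1994), although valid moments can still be combined to gain precision (Lai and Small, 2007; Hristache and Patilea, 2011). The loss from ignoring correlation in least squares is classically bounded by the Kantorovich inequality (Bloomfield and Watson, 1975). The constant in our abstract is the Kantorovich constant of the error correlation matrix, so that upper bound is of a familiar kind. Our main result is the matching lower bound for all estimators.

The closest lower bounds descend from Robins and Ritov (1997), whose idea of mixing over rough alternatives we use. Their work and that of Mou et al. (2022) show that an efficiency bound can be out of reach with a known propensity score, because the outcome regression cannot be learned. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that doubly robust estimators have optimal rates given the errors of the fitted nuisance functions. In our setting, all the nuisance functions of Deng and Kang are known exactly or to nearly root-$n$ accuracy, and a first-order loss remains.

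We prove four results. (i) For lag-one correlation, AIVW has exactly the minimax ratio of risk to efficiency bound for the overall, periodwise, and dynamic ATTs. (ii) It is minimax within a factor 1.14 for the overall and dynamic ATTs under any nonpositive correlations. For effects before the last period, it is minimax within a factor $4\pi^2$ under any nonsingular correlation matrix. (iii) With errors independent and identically distributed in levels, the unavoidable loss can grow linearly with the horizon even when all AIVW weights are bounded by 4. (iv) With discrete covariates, the loss disappears if all expected cell counts diverge, and the lower bound already applies when they tend to zero.

Section 2 sets out the model, and Section 3 states the theorems. Section 4 constructs the designs behind the lower bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material below.

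## 2 Staggered difference-in-differences

### 2.1 Treatment effects and identification

There are periods $0,\dots,T$, with $T\ge2$ fixed. A unit has adoption time $G\in\{1,\dots,T,\infty\}$, covariates $\bar X=(X_1,\dots,X_T)$, and outcome changes $\Delta Y=(Y_k-Y_{k-1})_{k=1}^T$. We observe $n$ independent and identically distributed units. The baseline values $(X_0,Y_0)$ are unrestricted, and we omit them. Write $p_l=P(G=l)$ and $\pi_{l,k}(X_k)=P(G=l\mid X_k)$.

**Assumption 1 (Parallel trends).** $E(\Delta Y_k\mid X_k,G=l)=\delta_k(X_k)$ for all $l>k$.

**Assumption 2 (Positivity).** For some $\eta>0$, $\pi_{l,k}(X_k)>\eta$ almost surely for all $l$ and $k$.

These are the observable implications of Assumptions 1–5 of Deng and Kang. Conversely, any law satisfying them arises from their causal model: for $k\ge G$, set $\Delta Y_k(\infty)=\Delta Y_k-E(\Delta Y_k\mid G,X_k)+\delta_k(X_k)$. Their Theorem 1 identifies the group-period ATT as

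$$\tau_{g,t}=\sum_{k=g}^tE\{\Delta Y_k-\delta_k(X_k)\mid G=g\}.$$

An aggregated ATT averages the $\tau_{l,k}$ over a set of cells, with weights proportional to $p_l$. Every target therefore has the form

$$\theta=\sum_{1\le l\le k\le T}c_{l,k}\,E\{\Delta Y_k-\delta_k(X_k)\mid G=l\},\qquad c_{l,k}\ge0.$$

The *window* of $\theta$ is the set of periods $k$ for which some $c_{l,k}$ is positive. It is an integer interval, denoted by $[g,t]$.

| Target | Cells averaged | Window |
|---|---|---|
| Group-period | $(g,t)$ | $[g,t]$ |
| Groupwise | $(g,k)$, $k\ge g$ | $[g,T]$ |
| Periodwise | $(l,t)$, $l\le t$ | $[1,t]$ |
| Dynamic, duration $s$ | $(l,l+s-1)$, $l\le T-s+1$ | $[1,T]$ |
| Overall | all $l\le k$ | $[1,T]$ |

The group shares will be known, so we treat the $c_{l,k}$ as constants. Let $V^*(P)$ be the semiparametric efficiency bound for $\theta$ under Assumptions 1 and 2. It is the supremum of the Cramér–Rao bounds over submodels $dP_s=\{1+s\ell+o(s)\}\,dP$ with bounded score $\ell$ and uniform remainder.

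### 2.2 Information available to the analyst

A *specification* $\mathcal D$ consists of the law of $(G,X_k)$ for each $k$, satisfying Assumption 2, and scale functions $\sigma_k(G,X_k)$ bounded away from zero and infinity. It determines every propensity score. It does not determine the joint law $Q$ of $(G,\bar X)$. Let $R$ be a positive definite $T\times T$ correlation matrix.

**Assumption 3 (Error structure).** $\Delta Y_k=m_k(G,\bar X)+\sigma_k(G,X_k)e_k$, where $|m_k|\le\zeta$, and $e$ is independent of $(G,\bar X)$ with mean zero and covariance $R$.

Let $\mathcal P(\mathcal D,R,\zeta)$ be the set of laws that agree with $\mathcal D$ and satisfy Assumptions 1 and 3. The analyst knows $\mathcal D$, $R$, and $\zeta$. The bound on $m_k$ means that the conditional means are known to within $\zeta$. Centering them at zero is a normalization, because known trends $\bar\delta_k(X_k)$ and known constant effects in each treated cell can be subtracted from the outcomes.

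### 2.3 Weighting estimators

Put $D=\operatorname{diag}(\sigma_k)$ and $\Sigma=DRD$. Let $\mathcal A$ be the set of square-integrable vectors $a$ with

$$a_k=a_k(G,X_k),\qquad a_k=c_{G,k}/p_G\ \text{ on }\{G\le k\},\qquad E(a_k\mid X_k)=0.\tag{1}$$

We call these *valid weights*. The set $\mathcal A$ is determined by $\mathcal D$. With $\mathbb P_n$ the empirical mean, define

$$\widehat\theta_a=\mathbb P_n(a^\top\Delta Y),\qquad v(Q)=\min_{a\in\mathcal A}E(a^\top\Sigma a).$$

The AIVW weights $u\in\mathcal A$ are given on $\{G>k\}$ by

$$u_k=-\frac1{\sigma_k^2(G,X_k)}\;\frac{\sum_{l\le k}c_{l,k}\pi_{l,k}(X_k)/p_l}{\sum_{l>k}\pi_{l,k}(X_k)/\sigma_k^2(l,X_k)}.$$

Thus $\widehat\theta_u$ is the estimator of Deng and Kang, computed with the supplied nuisance functions and group shares. With equal variances it is their augmented inverse probability weighting estimator.

**Lemma 1.** *Let $\lambda_0>0$ be a lower bound on the eigenvalues of $\Sigma$, and let $C_0=16T/\lambda_0$. For every $P\in\mathcal P(\mathcal D,R,\zeta)$ and $a\in\mathcal A$, the estimator $\widehat\theta_a$ is unbiased, and*

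$$n\operatorname{var}(\widehat\theta_a)\le(1+C_0\zeta^2)E(a^\top\Sigma a),\qquad v(Q)\le V^*(P)\le(1+C_0\zeta^2)v(Q).$$

This is a routine projection calculation (Supplementary Material A.1). It shows that an analyst who also knows $Q$ attains the efficiency bound as $\zeta\to0$. This is the case, in particular, when the covariates are known to be time-invariant.

## 3 Minimax estimation

### 3.1 The minimax efficiency ratio

Fix any sequence with $\zeta_n\to0$ and $\sqrt n\,\zeta_n\to\infty$. For an estimator $\widehat\theta$, let

$$r_n(\widehat\theta,\mathcal D)=\sup_{P\in\mathcal P(\mathcal D,R,\zeta_n)}\frac{nE_P(\widehat\theta-\theta)^2}{V^*(P)}.$$

We compare

$$\Gamma=\sup_{\mathcal D}\,\liminf_{n\to\infty}\,\inf_{\widehat\theta}r_n(\widehat\theta,\mathcal D),\qquad\Gamma^{\mathrm{AIVW}}=\sup_{\mathcal D}\,\limsup_{n\to\infty}r_n(\widehat\theta_u,\mathcal D).$$

The infimum is over all estimators, including nonlinear, biased, and irregular ones.

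Write $\|z\|_R^2=z^\top Rz$, and let $z_S$ be $z$ with its coordinates outside $S$ set to zero. Define

$$L=\sup\left\{\frac{\|z_S\|_R^2}{\|z\|_R^2}:\ S\subset[g,t],\ z\ne0,\ z_S\ge0,\ \text{and }z_T=0\text{ if }T\notin S\right\}.\tag{2}$$

Let $\bar R$ be the leading principal block of $R$ of order $\max(t,T-1)$. Let $K_{g,t}$ be the largest eigenvalue of the principal submatrix of $\bar R^{-1}$ indexed by $\{t,t-2,\dots\}\cap[g,t]$.

**Theorem 1.** *Let $\theta$ be any ATT in Section 2.1, with window $[g,t]$. For every positive definite correlation matrix $R$,*

$$L\le\Gamma\le\Gamma^{\mathrm{AIVW}}.$$

*(a) Suppose $R$ is tridiagonal, with off-diagonal entries all nonpositive or all nonnegative. If $g=1$ or $t-g$ is even, then $\Gamma=\Gamma^{\mathrm{AIVW}}=K_{g,t}$. Otherwise both lie between $K_{g,t}$ and $K_{g-1,t}$.*

*(b) If the window is $[1,T]$ and the off-diagonal entries of $R$ are nonpositive, then $\Gamma^{\mathrm{AIVW}}\le1.14\,L$.*

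*(c) If $t<T$, then $\Gamma^{\mathrm{AIVW}}\le4\pi^2L$.*

**Corollary 1.** *Suppose $R$ is tridiagonal with all adjacent correlations equal to $\rho\in[-1/2,1/2]$. For the overall ATT, every dynamic ATT, and $\tau_{1,T}$,*

$$\Gamma=\Gamma^{\mathrm{AIVW}}=\frac1{1-4\rho^2\cos^2\{\pi/(T+1)\}}.\tag{3}$$

Both results are proved in Supplementary Material A.4. Random-walk errors give $\rho=0$ and no loss, in agreement with Remark 2 of Deng and Kang. Errors that are independent and identically distributed in levels give $\rho=-1/2$ and the ratio $\csc^2\{\pi/(T+1)\}$. This equals 2.89 for $T=4$, the panel length in their simulations and application. It equals 12.6 for $T=10$ and 45.0 for $T=20$.

**Remark 1.** AIVW does not use $R$, so in the cases of equality, knowing the serial correlation does not improve the worst-case ratio at all. Part (b) covers stationary level errors with a convex autocovariance function, including autoregressions of order one with coefficient in $[0,1)$.

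**Remark 2.** At a law with $m=0$, AIVW with estimated nuisance functions has asymptotic variance $E(u^\top\Sigma u)$, under the conditions of Theorem 3 of Deng and Kang. Our proof shows that (3) is also the supremum of this variance divided by $V^*(P)$ over such laws.

### 3.2 A lower bound from hidden dependence across periods

The lower bound rests on a general reduction. Consider a finitely supported law of $(G,\bar V,\bar U)$ with two properties in each period $k$:

- $(G,V_k)$ satisfies positivity;
- $U_k$ is uniform on $\mathbb Z_N$, the integers modulo $N$, and is independent of $(G,V_k)$.

We call such a law a *linked design*. The variable $U_k$ affects no propensity score, but it may depend on the covariates of other periods. Take $\sigma_k\equiv1$. Let $v_0$ be the value of $v$ with covariates $V_k$, and let $v_1\le v_0$ be its value with covariates $(V_k,U_k)$.

**Theorem 2.** *Given a linked design, let $\mathcal D_n$ have unit scales and covariates $X_k=(V_k,\xi_k)$, with $\xi_k$ independent of $(G,V_k)$. Suppose $\xi_k$ is uniform either on $[0,1)$ or on $NM_n$ points, where $M_n/n\to\infty$. Then*

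$$\liminf_{n\to\infty}\,\inf_{\widehat\theta}r_n(\widehat\theta,\mathcal D_n)\ge v_0/v_1.$$

The proof (Supplementary Material A.2) encodes $U_k$ in $\xi_k$ with an unknown key. The efficiency bound at each law reflects the use of $U_k$, but the sample is too small to reveal the key. The main step is to correct the least favorable direction for the covariates $V_k$ so that it satisfies parallel trends given $(V_k,U_k)$, in a way that the sample cannot detect.

### 3.3 When the efficiency bound can be attained

The condition $M_n/n\to\infty$ has the right order.

**Theorem 3.** *Let $\mathcal D_n$ have finitely valued covariates and scales between two fixed positive constants. If $n\min_{l,k,x}P(G=l,X_k=x)\to\infty$, there is an estimator with $\limsup_n r_n(\widehat\theta,\mathcal D_n)\le1$.*

The proof is in Supplementary Material A.5. For the discrete specifications of Theorem 2, there is thus no loss when $M_n/n\to0$, and a loss of at least $v_0/v_1$ when $M_n/n\to\infty$.

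## 4 Unfavorable designs

### 4.1 Designs

*Design 1.* Fix $(S,z)$ as in (2), with $S$ nonempty and $z_k>0$ on $S$. Let $\epsilon=1/N$, $p_\infty=\epsilon$, and $p_l=(1-\epsilon)/T$ for $l\le T$. The coefficients $c_{l,k}$ then do not depend on $\epsilon$. For each $k\in S$, choose a group $g_k$ with $c_{g_k,k}>0$. Rescale $z$ so that $z_k<c_{g_k,k}$ on $S$. Let $U$ be uniform on $\mathbb Z_N$ and independent of $G$.

- For $k\notin S$, set $V_k=0$ and $U_k=U$.
- For $k\in S$, let $U_k$ be independent uniform noise. If $G=\infty$, set $V_k=I(U=0)$. Otherwise let $V_k$ be an independent Bernoulli variable, with mean $z_k/c_{g_k,k}$ in group $g_k$ and mean $\epsilon^3$ in the other groups.

In the periods $S$, the rare units $A=\{G=\infty,U=0\}$ must carry large weights. Their errors could be largely cancelled by also weighting them in the remaining periods. Doing so validly requires finding the units with $U=0$ in another untreated group, and $\bar V$ does not identify those units.

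*Design 2.* Let $\theta=\tau_{1,t}$ with $t<T$, and let $R$ be as in Corollary 1 with $\rho=-1/2$. For small $\epsilon>0$, set $p_T=p_\infty=1/4$, $p_l=\epsilon$ for $1<l<T$, and $p_1=1/2-(T-2)\epsilon$. Let $Z$ be a random sign, equal to $+1$ with probability $1-\epsilon$ in group 1 and probability $1/2$ in the other groups. Identify $\mathbb Z_2$ with $\{-1,+1\}$.

- For odd $k\le t$, set $V_k=Z$ and let $U_k$ be an independent fair sign.
- For all other $k$, set $V_k=0$. Let $U_k=Z$ in group $T$ and $U_k=-Z$ in group $\infty$. In the remaining groups, let $U_k$ be an independent fair sign.

Both are linked designs.

### 4.2 Results

**Proposition 1.** *In Design 1,*

$$\liminf_{\epsilon\to0}\frac{v_0}{v_1}\ge\frac{\|z_S\|_R^2}{\|z\|_R^2}.$$

*In Design 2, $|u_k|\le4$ for all $k$ and all small $\epsilon$, and*

$$\liminf_{\epsilon\to0}\frac{v_0}{v_1}\ge\frac{2+\lceil t/2\rceil}3.$$

The proof is in Supplementary Material A.3. Together with Theorem 2, Design 1 gives $\Gamma\ge L$. Design 2 shows that a loss growing with the horizon does not require extreme weights.

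The linear order in Design 2 is the largest possible for that target and that $R$, given unit scales and $|u_k|\le4$. Indeed, $E\|u\|_R^2\le32t$ in that case, while $v(Q)\ge1/p_1\ge1$.

## 5 Discussion

AIVW can miss the efficiency bound by a factor of order $T^2$, and in the setting of Corollary 1 no estimator has a better worst case. Better propensity scores, outcome regressions, and covariance models cannot change this. A stronger guarantee needs an additional restriction, such as a model for the dependence of the covariates across periods or the limit on their complexity in Theorem 3.

The theorems concern uniform performance. They do not exclude estimators that are efficient at each fixed law, or that improve on AIVW for a particular specification; minimaxity does not imply admissibility (see Liu et al., 2026). The quadratic loss is approached as overlap deteriorates. Our alternatives also let the mean change depend slightly on the covariates of other periods. Assumption 1 permits this, but strict exogeneity would not.

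We do not know whether AIVW is exactly minimax for every $R$.

## Supplementary Material

### A.1 Proof of Lemma 1

The set $\mathcal A$ is a closed affine space. Let $\mathcal N$ be its space of directions. For a square-integrable vector $h(G,\bar X)$, the orthogonal projection onto $\mathcal N$ is

$$(\Pi h)_k=I(G>k)\{E(h_k\mid G,X_k)-E(h_k\mid G>k,X_k)\}.$$

Adding $h$ to $E(\Delta Y\mid G,\bar X)$ preserves Assumption 1 exactly when $\Pi h=0$. Since $E(a^\top\Sigma a)\ge\lambda_0E|a|^2$, the minimum $v(Q)$ is attained at a unique $a^*$, which satisfies

$$\Pi(\Sigma a^*)=0.\tag{4}$$

*Mean and variance.* By (1), $E(a_k\Delta Y_k)=E[a_k\{\Delta Y_k-\delta_k(X_k)\}]$. Untreated groups contribute zero by Assumption 1, so $E(a^\top\Delta Y)=\theta$. Moreover,

$$\operatorname{var}(a^\top\Delta Y)=E(a^\top\Sigma a)+\operatorname{var}(a^\top m)\le E(a^\top\Sigma a)+T\zeta^2E|a|^2.$$

*Upper bound on $V^*$.* Put $\mu_k=\delta_k+I(G\le k)E(\Delta Y_k-\delta_k\mid G)$. Along a submodel with score $\ell$, differentiating Assumption 1 gives $\dot\delta_k=E\{(\Delta Y_k-\delta_k)\ell\mid G,X_k\}$ on $\{G>k\}$. Also,

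$$\dot\theta=\sum_kE\big[I(G\le k)a_k\{(\Delta Y_k-\mu_k)\ell-\dot\delta_k\}\big].$$

By (1), $-E\{I(G\le k)a_k\dot\delta_k\}=E\{I(G>k)a_k\dot\delta_k\}$. Hence $\dot\theta=E\{a^\top(\Delta Y-\mu)\ell\}$. Since $|m_k-\mu_k|\le4\zeta$, the Cauchy–Schwarz inequality with $a=a^*$ gives $V^*\le v(Q)+16T\zeta^2E|a^*|^2$.

*Lower bound on $V^*$.* Let $h=\Sigma a^*$. Applying $I-\Pi$ to truncations of $h$ gives bounded $h^{(j)}$ with $\Pi h^{(j)}=0$, and $h^{(j)}\to h$ in $L_2$ by (4).

Let $e^{(j)}$ be $eI(|e|\le j)$ minus its mean. For large $j$, put $b^{(j)}=\{E(e^{(j)}e^\top)\}^{-1}e^{(j)}$. This vector is bounded and centered, satisfies $E(b^{(j)}e^\top)=I$, and converges to $R^{-1}e$ in $L_2$.

The submodel $dP_s=(1+s\,h^{(j)\top}D^{-1}b^{(j)})\,dP$ preserves $Q$ and adds $sh^{(j)}$ to the conditional mean. It therefore satisfies Assumptions 1 and 2, and $\dot\theta=E(a^{*\top}h^{(j)})$. Its Cramér–Rao bound converges to $v(Q)^2/E(h^\top\Sigma^{-1}h)=v(Q)$. ∎

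### A.2 Proof of Theorem 2

It suffices to treat the discrete case, with $M=M_n$. For the continuous case, identify the $NM$ points with equal subintervals of $[0,1)$ and draw the position within the subinterval independently and uniformly.

*Step 1: resampling.* Fix $\beta\in(0,1)$, and let $B$ be an independent Bernoulli$(\beta)$ variable. When $B=1$, replace $\bar U$ by an independent uniform vector on $\mathbb Z_N^T$. From now on, $\bar U$ denotes the modified vector.

The laws of $(G,\bar V)$ and of each $(G,V_k,U_k)$ are unchanged, and $B$ is independent of each of these vectors. In particular, $v_0$ and the valid weights are unchanged. Evaluating the objective at the old minimizer shows that $v_1$ increases by at most $C_1\beta$, where $C_1$ does not depend on $\beta$.

*Step 2: the direction.* Let $a^0$ attain $v_0$, and put $h=Ra^0$, a function of $(G,\bar V)$. By (4), $E(h_k\mid G,V_k)$ does not depend on $G$ on $\{G>k\}$. Define

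$$d_k=E(h_k\mid G,V_k,U_k)-E(h_k\mid G,V_k),\qquad\tilde h_k=h_k-\beta^{-1}E(B\mid G,\bar V,\bar U)\,d_k.$$

Since $B$ is independent of $(G,V_k,U_k)$,

$$E(\tilde h_k\mid G,V_k,U_k)=E(h_k\mid G,V_k).\tag{5}$$

Since $U_k$ is uniform given $(G,V_k)$, the average of $d_k(G,V_k,j)$ over $j\in\mathbb Z_N$ is zero. Given $B=1$, the variable $U_k$ is uniform and independent of $(G,\bar V)$. Thus $E(Bd_k\mid G,\bar V)=0$, and

$$E(\tilde h\mid G,\bar V)=h.\tag{6}$$

*Step 3: encoding.* Let $\omega=(\omega_{k,j})\in\mathbb Z_N^{T\times M}$ be a key. Let $J_1,\dots,J_T$ be uniform on $\{1,\dots,M\}$, and let $e\sim N(0,R)$, all independent of each other and of the design. Define $P_{s,\omega}$ by

$$\xi_k=(J_k,\ U_k+\omega_{k,J_k}),\qquad\Delta Y=s\tilde h+e,\qquad|s|\le b_n:=\zeta_n/\max_k\|\tilde h_k\|_\infty.$$

For each fixed key, $\xi_k$ is uniform and independent of $(G,V_k)$, and $X_k$ is in bijection with $(V_k,U_k,J_k)$. Hence $\tilde h$ is a function of $(G,\bar X)$, and (5) gives Assumption 1. It follows that $P_{s,\omega}\in\mathcal P(\mathcal D_n,R,\zeta_n)$.

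Every weight vector that is valid for the covariates $(V_k,U_k)$, including $a^0$, is valid under this law. Lemma 1 and (6) give

$$\theta(P_{s,\omega})=sE(a^{0\top}\tilde h)=sv_0,\qquad V^*(P_{s,\omega})\le(1+C_0\zeta_n^2)(v_1+C_1\beta).\tag{7}$$

*Step 4: information.* Draw the key uniformly, and condition on the indices $J_{ik}$ of all $n$ units. Call unit $i$ *isolated* if, in every period $k$, no other unit has index $J_{ik}$. The expected number of nonisolated units is at most $Tn^2/M$.

The key entries used by an isolated unit are used nowhere else. Its codes $U_{ik}+\omega_{k,J_{ik}}$ are therefore uniform and independent of the rest of the sample. Consequently the sample can be simulated, without knowing $s$, from the following independent observations:

- $(G,\bar V,\Delta Y)$ for each isolated unit;
- $(G,\bar V,\bar U,\Delta Y)$ for each other unit.

An observation of the second kind has Fisher information $I_1=E(\tilde h^\top R^{-1}\tilde h)$ about $s$. An observation of the first kind follows a finite Gaussian location mixture, whose information $I_0(s)$ is continuous by dominated convergence. By (6), its score at zero is $h^\top R^{-1}\Delta Y=a^{0\top}\Delta Y$. Hence $I_0(0)=v_0$.

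We use the van Trees inequality (Gill and Levit, 1995). For a smooth family with information $I(s)$, and a smooth prior density $q$ vanishing at the endpoints of its interval, it states that

$$E(\widehat s-s)^2\ge\Big\{EI(s)+\int (q')^2/q\Big\}^{-1}.$$

Take $q(s)=b_n^{-1}\cos^2\{\pi s/(2b_n)\}$ on $[-b_n,b_n]$, for which the integral equals $\pi^2/b_n^2$. Apply the inequality given the indices, and average over them using Jensen's inequality. For every estimator,

$$\sup_{s,\omega}\,nE_{s,\omega}(\widehat\theta-sv_0)^2\ge\frac{v_0^2}{\sup_{|s|\le b_n}I_0(s)+TnI_1/M+\pi^2/(nb_n^2)}\longrightarrow v_0.$$

Divide by the bound in (7) and let $\beta\to0$. The specification $\mathcal D_n$ does not depend on $\beta$, so the theorem follows. ∎

### A.3 Proof of Proposition 1

All limits are as $\epsilon\to0$.

*Design 1, upper bound on $v_1$.* Begin with the valid weights that use only never-treated controls:

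$$a_k(\infty,x)=-\frac{\sum_{l\le k}c_{l,k}P(V_k=x\mid G=l)}{P(G=\infty,V_k=x)}.$$

For $k\in S$, this weight is $-z_k\epsilon^{-2}+O(\epsilon)$ on $A$. Every other never-treated weight is $O(\epsilon^{-1})$, and treated weights are $O(1)$. Since $P(A)=\epsilon^2$, these weights show that $v_0=O(\epsilon^{-2})$.

For each $k\notin S$ with $k<T$, add

$$-z_kI(U_k=0)\left\{\frac{I(G=\infty)}{\epsilon^2}-\frac{I(G=T)}{\epsilon p_T}\right\}.$$

This term vanishes on treated groups and has mean zero given $(V_k,U_k)$. The resulting weights are valid for those covariates. Because $z_T=0$ when $T\notin S$, they satisfy $E|a+\epsilon^{-2}zI_A|^2=O(\epsilon^{-1})$. Hence $\epsilon^2v_1\le\|z\|_R^2+o(1)$.

*Design 1, lower bound on $v_0$.* Let $a$ attain $v_0$, so that $E|a|^2=O(\epsilon^{-2})$. On $A$ it takes a constant value $a(A)$.

For $k\notin S$, the weight $a_k$ is constant on $\{G=\infty\}$, an event of probability $\epsilon$. Thus $a_k(A)=O(\epsilon^{-3/2})$. For $k\in S$, condition (1) gives

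$$0=E\{a_kI(V_k=1)\}=\epsilon^2a_k(A)+z_k+E\big[a_kI(V_k=1,\ G\notin\{g_k,\infty\})\big].$$

The last event has probability at most $\epsilon^3$, so the last term is $O(\epsilon^{1/2})$ by the Cauchy–Schwarz inequality. Therefore $\epsilon^2a(A)\to-z_S$, and

$$\epsilon^2v_0\ge\|\epsilon^2a(A)\|_R^2\longrightarrow\|z_S\|_R^2.$$

*Design 2.* Each covariate cell contains untreated probability mass at least $1/4$, and $p_1\to1/2$. This gives $|u_k|\le4$.

Let $\mathbf 1$ be the indicator vector of $[1,t]$, and let $\mathbf o$ be that of its odd elements. Then $\|\mathbf 1\|_R^2=1$ and $\|\mathbf o\|_R^2=\lceil t/2\rceil$.

Give group 1 the weights $\mathbf 1/p_1$, groups $T$ and $\infty$ the weights $-2\{1+(1-2\epsilon)Z\}\mathbf 1$, and all other groups zero. In odd periods, these weights balance each value of $Z$. In even periods, they are functions of $(G,U_k)$, and the terms in $Z$ cancel between groups $T$ and $\infty$ given $U_k$. They are therefore valid for $(V_k,U_k)$, and

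$$v_1\le1/p_1+2\{1+(1-2\epsilon)^2\}\longrightarrow6.$$

Now let $a$ attain $v_0$. Since $u$ is bounded, $E|a|^2=O(1)$. Groups $2,\dots,T-1$ then contribute $O(\epsilon^{1/2})$ to each constraint in (1). Let $\bar a(Z)$ be the average of the weight vectors of groups $T$ and $\infty$. The constraints force $\bar a(Z)=-2(\mathbf 1+Z\mathbf o)+o(1)$. By convexity,

$$v_0\ge\frac1{p_1}+\frac14\big\{\|\bar a(1)\|_R^2+\|\bar a(-1)\|_R^2\big\}\longrightarrow4+2\lceil t/2\rceil.\qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 1

By continuity, the supremum in (2) may be restricted to nonempty $S$ and to $z$ that is strictly positive on $S$. Proposition 1 and the continuous case of Theorem 2 then give $\Gamma\ge L$. The inequality $\Gamma\le\Gamma^{\mathrm{AIVW}}$ holds by definition.

For the upper bounds, fix $\mathcal D$, $Q$, and $a\in\mathcal A$. On $\{G>k\}$, the product $\sigma_k^2u_k$ is a function of $X_k$, so $E\{\sigma_k^2u_k(a_k-u_k)\}=0$. In the rest of this proof, write $u$ and $a$ for $Du$ and $Da$. Then

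$$E\{u_k(a_k-u_k)\}=0\ \text{ for all }k,\qquad u_k=0\ \text{ for }k\notin[g,t],\qquad a_T=0\ \text{ if }t<T.\tag{8}$$

The last statement follows from (1), because only one group is untreated in period $T$. By Lemma 1, it suffices to bound $E\|u\|_R^2/E\|a\|_R^2$ under (8).

**Part (a), upper bound.** Suppose $g=1$ or $t-g$ is even, and write $K=K_{g,t}$. By (8), we may work with $\bar R$. Partition its indices into

$$S=\{t,t-2,\dots\}\cap[g,t],\qquad S'=[g,t]\setminus S,$$

and the remainder $F$. Every neighbor of an index in $S'$ lies in $S$. Hence $R_{SS}$ and $R_{S'S'}$ are identity matrices, and $R_{S'F}=0$. Put $H=R_{S'S}$. The Schur complement formula gives

$$\Omega:=\{(\bar R^{-1})_{SS}\}^{-1}=I-H^\top H-R_{SF}R_{FF}^{-1}R_{FS}.$$

Thus $1/K=\lambda_{\min}(\Omega)\le1-\|H\|^2$. Regarding $a_S$ and $a_{S'}$ as subvectors and minimizing over $a_F$, we get

$$\|a\|_R^2\ge K^{-1}|a_S|^2+|a_{S'}+Ha_S|^2.$$

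Maximizing first over $u_S$ and then over $u_{S'}$ gives the pointwise inequality

$$\begin{aligned}\|u\|_R^2+2u^\top(a-u)&\le|a_S+H^\top u_{S'}|^2-|u_{S'}|^2+2u_{S'}^\top a_{S'}\\&\le|a_S|^2+2u_{S'}^\top(a_{S'}+Ha_S)-K^{-1}|u_{S'}|^2\\&\le|a_S|^2+K|a_{S'}+Ha_S|^2\le K\|a\|_R^2.\end{aligned}$$

Taking expectations and using (8) gives $\Gamma^{\mathrm{AIVW}}\le K$. If $g>1$ and $t-g$ is odd, apply the same argument to the larger interval $[g-1,t]$.

**Part (a), lower bound.** For any window, define $S$ as above and write $\bar R=I-W$. Changing the signs of alternate coordinates turns $W$ into $-W$, so positive definiteness gives $\|W\|<1$. Odd powers of $W$ vanish on $S\times S$. Hence

$$(\bar R^{-1})_{SS}=\sum_{j\ge0}(W^{2j})_{SS},\tag{9}$$

which is entrywise nonnegative by the sign assumption. By the Perron–Frobenius theorem, it has a nonnegative unit eigenvector with eigenvalue $K_{g,t}$.

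Take this vector as $z_S$, and choose the other coordinates of $z$ to minimize $z^\top\bar Rz$. Put $z_T=0$ if $t<T$; if $t=T$, then $T\in S$. We obtain $\|z_S\|_R^2=1$ and $\|z\|_R^2=1/K_{g,t}$, so $L\ge K_{g,t}$.

**Corollary 1.** For the window $[1,T]$, the set $S$ is a full parity class. The matrix $W^2$ is block diagonal, with blocks $H^\top H$ and $HH^\top$ of equal norm. Thus (9) gives $K_{1,T}=1/(1-\|W\|^2)$. The eigenvalues of $W$ are $-2\rho\cos\{j\pi/(T+1)\}$ for $j=1,\dots,T$, which yields (3).

**Part (b).** Let $f(r)=(r+2+r^{-1})/4$, and define

$$\kappa=\max_{S\subset[1,T]}\ \max_{x\ge0,\ x\ne0}\frac{\|x_S-x_{S^c}\|_R^2}{\|x\|_R^2}\ge1.$$

We first show that $L\ge f(\kappa)$. This is clear if $\kappa=1$. Otherwise take a maximizer, and exchange $S$ with $S^c$ if necessary so that $T\in S$. Write $A_1=\|x_S\|_R^2$, $A_2=\|x_{S^c}\|_R^2$, and $c=-x_S^\top Rx_{S^c}$. Then

$$\frac{\kappa-1}{\kappa+1}=\frac{2c}{A_1+A_2}\le\frac c{\sqrt{A_1A_2}}.$$

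The vector $z=x_S+(c/A_2)x_{S^c}$ satisfies $\|z\|_R^2=A_1-c^2/A_2\le A_1/f(\kappa)$, as required.

Next, let $y$ and $y'$ be random vectors with $Ey_k^2=E(y_k')^2=x_k^2$, where $x\ge0$. We claim that

$$E\|y\|_R^2\le\frac\kappa\alpha\,E\|y'\|_R^2,\qquad\alpha=\min_{0<\vartheta\le\pi}\frac{2\vartheta}{\pi(1-\cos\vartheta)}>0.878.\tag{10}$$

The constant and the rounding argument are due to Goemans and Williamson (1995). Write $E(y_jy_k)=x_jx_k\cos\vartheta_{jk}$, ignoring coordinates with $x_k=0$. Let $S$ be the set of positive coordinates of a $N(0,Eyy^\top)$ vector. It separates $j$ from $k$ with probability $\vartheta_{jk}/\pi$. Therefore

$$\begin{aligned}E\|y\|_R^2-\|x\|_R^2&=\sum_{j\ne k}|R_{jk}|x_jx_k(1-\cos\vartheta_{jk})\\&\le\alpha^{-1}\big(E\|x_S-x_{S^c}\|_R^2-\|x\|_R^2\big)\le\alpha^{-1}(\kappa-1)\|x\|_R^2.\end{aligned}$$

The Cauchy–Schwarz inequality and the signs of the $R_{jk}$ give $\|x\|_R^2\le E\|y'\|_R^2$. This proves (10).

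Finally, let $\nu=a-u$, which we may assume is nonzero. Let $\chi$ be the cosine of the angle between $u$ and $\nu$ in the inner product $E(y^\top Ry')$. By (8), the vectors $u+s\nu$ and $u-s\nu$ have the same coordinatewise second moments. Choose $s>0$ so that $s\nu$ and $u$ have equal norms. Applying (10) in both directions gives $|\chi|\le(\kappa/\alpha-1)/(\kappa/\alpha+1)$. Hence

$$\frac{E\|u\|_R^2}{E\|a\|_R^2}\le\frac1{1-\chi^2}\le f(\kappa/\alpha)\le\frac{f(\kappa)}\alpha\le1.14\,L.$$

**Part (c).** We use a variant of the Gaussian rounding of Nesterov (1998). Put $x_k=(Ea_k^2)^{1/2}$ and $y_k=(Eu_k^2)^{1/2}$. By (8), $y_k\le x_k$. Let $Z\sim N(0,Eaa^\top)$ and $Z'\sim N(0,Euu^\top)$ be independent. Set

$$w_k=(y_k/x_k)\max(Z_k,0)\,I(Z_k'>0),$$

with $w_k=0$ if $y_k=0$.

The vector $w$ is a convex combination of vectors $Z_S$ with $S\subset\{k\in[g,t]:Z_k>0\}$. Also $Z_T=0$, by (8). Hence $\|w\|_R^2\le L\|Z\|_R^2$.

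For $y_k>0$, we have $E\max(Z_k,0)=x_k/\sqrt{2\pi}$ and $E\{I(Z_k'>0)Z_j'\}=E(Z_k'Z_j')/(y_k\sqrt{2\pi})$. Thus $E(wZ'^\top)=E(Z'Z'^\top)/(2\pi)$. By the Cauchy–Schwarz inequality,

$$E\|u\|_R^2=2\pi E(w^\top RZ')\le2\pi\big(L\,E\|a\|_R^2\big)^{1/2}\big(E\|u\|_R^2\big)^{1/2}.$$

Rearranging proves (c). ∎

### A.5 Proof of Theorem 3

Write $\|a\|^2=E|a|^2$, and let the eigenvalues of $\Sigma$ lie in $[\lambda_0,\lambda_1]$ for all $n$. Let $p_*$ be the smallest cell probability. Set aside $j_n=\lceil(np_*)^{1/3}\rceil$ disjoint batches, each of size $n'=\lceil n(np_*)^{-2/3}\rceil$. Then $j_n\to\infty$, $n'p_*\to\infty$, and $j_nn'=o(n)$.

We run projected stochastic gradient descent from $a^{(0)}=u$. At step $j$, let $\widehat h_k(l,x)$ be the average, over a fresh batch, of

$$I(G=l,X_k=x)\,(\Sigma a^{(j)})_k\,/\,P(G=l,X_k=x).$$

Set $a^{(j+1)}=a^{(j)}-\lambda_1^{-1}\Pi\widehat h$. This vector lies in $\mathcal A$. It is computable from $\mathcal D_n$, $R$, and the data, because $\widehat h_k$ is a function of $(G,X_k)$.

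Given the earlier batches, $\Pi\widehat h$ has mean $\Pi\Sigma(a^{(j)}-a^*)$, by (4). Summing variances over cells shows that its expected squared distance from this mean is at most $\lambda_1^2\|a^{(j)}\|^2/(n'p_*)$. On $\mathcal N$, the operator $\Pi\Sigma$ is self-adjoint with spectrum in $[\lambda_0,\lambda_1]$. Therefore $\varepsilon_j=E\|a^{(j)}-a^*\|^2/\|a^*\|^2$ satisfies

$$\varepsilon_{j+1}\le(1-\lambda_0/\lambda_1)^2\varepsilon_j+\frac{2(\varepsilon_j+1)}{n'p_*}.$$

The orthogonality in (8) gives $\|Du\|\le\|Da^*\|$, so $\varepsilon_0$ is uniformly bounded. Hence $\varepsilon_{j_n}\to0$ uniformly over the class.

Let $\widehat a=a^{(j_n)}$. By (4), averaging over the batches and a new unit,

$$E(\widehat a^\top\Sigma\widehat a)\le v(Q)\,(1+\lambda_1\varepsilon_{j_n}/\lambda_0).$$

Compute $\widehat\theta_{\widehat a}$ on the remaining $n-o(n)$ units. Lemma 1, applied conditionally on the batches, completes the proof. ∎
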